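\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\begin{document}

\title{\bf Minimax uniform rates for the conditional density function with right-censored and $\rho$-mixing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
We ask how far the pointwise theory of the Kaplan--Meier weighted local linear estimator of a conditional density can be made uniform. The density has a Lipschitz gradient and is estimated on a rectangle that lies before the end of follow-up and where the design density is bounded away from zero. The data are stationary with $\rho(k)\le r(k)$, where $r$ decreases to zero and $\log(1/r(k))/\log k$ is eventually nonincreasing. We prove that, for every $\eps\in(0,1)$, the minimax uniform error lies between constant multiples of the two quantities
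\[
\Big(\frac{\log n}{n}\Big)^{1/3}\exp\Big\{(1\pm\eps)\,\frac{\log 2}{9}\cdot\frac{\log n}{\log(1/r(n))}\Big\}.
\]
The lower bound holds for all estimators, even with i.i.d.\ covariates, i.i.d.\ censoring and locally bounded joint densities. The upper bound is attained by the local linear estimator with Lipschitz kernels and a bandwidth depending on $r$. For such $r$, the i.i.d.\ uniform rate is therefore attainable if and only if $r$ decays polynomially. When $\sum_jr(2^j)<\infty$, we determine in the same sense the shortest fixed-length pointwise confidence interval of level $1-\beta$, down to polynomially small $\beta$.

\smallskip
\noindent\textbf{Keywords}\quad conditional density function; right-censored data; $\rho$-mixing; minimax lower bound; uniform convergence; moment inequality

\smallskip
\noindent\textbf{Mathematics Subject Classification}\quad 62G07; 62N02; 62C20; 60E15.

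\section{Introduction}

The conditional density describes how the whole distribution of a response changes with a covariate. Its kernel and local linear estimators are studied in Hyndman et al.\ (1996) and Fan et al.\ (1996). Many of its uses, such as locating a conditional mode or drawing a confidence band, require accuracy at many points at once. For independent data this costs little. A twice differentiable function of two variables can be estimated at the rate $n^{-1/3}$ at a point and at the rate $(\log n/n)^{1/3}$ uniformly, and the logarithm is necessary (see Khas'minskii (1978) and Stone (1982) for densities and regression functions).

For right-censored responses, Spierdijk (2008) treated a local linear estimator with $\rho$-mixing observations. Kim et al.\ (2010) used Kaplan--Meier weights in the i.i.d.\ case, and Liang and Peng (2010) studied a kernel estimator under $\alpha$-mixing. Our starting point is Xiong and Ou (2019). They proved that the Kaplan--Meier weighted local linear estimator has the same normal limit at a fixed point as in the i.i.d.\ case, assuming $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$, bounded joint densities and a bandwidth condition. They derived pointwise confidence intervals, and they presented the theorem as an extension of Spierdijk's from $\rho$-mixing to $\alpha$-mixing. Their weaker coefficient, however, has to decay polynomially.

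At a single point, much less than this is needed for complete data. El Machkouri (2011) obtained the i.i.d.\ limit of the kernel density estimator under $\sum_kk\alpha(k)<\infty$, and Bradley (1983) obtained central limit theorems for kernel estimators under a logarithmic $\rho$-mixing rate. The moment theory of $\rho$-mixing sums points the same way. The condition $\sum_j\rho(2^j)<\infty$ keeps variances at most of the i.i.d.\ order (Ibragimov (1975), Peligrad (1987); see Matsui (2026) for recent work), and Rosenthal inequalities of each fixed order hold with at most a slowly varying loss (Shao (1995)). Uniform error bounds under $\alpha$-mixing are given by Hansen (2008), who assumes polynomial decay, and by Lovas and Tukora (2026) for median-of-means estimators. These are upper bounds. They leave open whether logarithmic $\rho$-mixing, which is harmless at a point, is also harmless uniformly.

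We show that it is not, and we measure the loss. The results hold for smooth conditional densities, before the end of follow-up, and for regular bounds $\rho(k)\le r(k)$, as specified in (A1)--(A5) below. Put $a_n=\log_2(1/r(n))$. First, Theorem 3.1 shows that every estimator loses a factor $n^{(1-\eps)/(9a_n)}$ against the i.i.d.\ uniform rate. Along a subsequence the loss occurs for one fixed process. If $r(k)=(\log k)^{-\lambda}$, the factor exceeds every power of $\log n$, however large $\lambda$ is. Second, Theorem 3.2 shows that the estimator studied by Xiong and Ou (2019), with a suitable bandwidth, loses at most $n^{(1+\eps)/(9a_n)}$. So the constant in the exponent is exact. Third, Theorem 3.3 treats confidence level $1-\beta$ at a single point. When $\sum_jr(2^j)<\infty$, the factor $\log(1/\beta)$ suggested by the normal approximation has to be replaced by $\log(1/\beta)\beta^{-(1\pm\eps)/a_n}$. We know of no earlier minimax bound under $\rho$-mixing that shows these losses.

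The lower bounds come from rare episodes of Pareto length, during which the density has a small bump. Short episodes are hidden by sampling noise. For long ones, the time elapsed is only weakly correlated with the time remaining. Renewal examples in mixing theory go back to Davydov (1973), and Bradley (1987) built $\rho$-mixing counterexamples from independent components. Testing one law against a mixture of bumps is the classical route to uniform lower bounds. The upper bounds rest on a moment inequality with sub-Gaussian constants up to order nearly $2\log_2(1/\rho)$ (Lemma 5.2). Its proof follows Ibragimov's (1975) idea of splitting a sum in two, but splits where half of the \emph{value} of the sum has accumulated. This is in the spirit of the fluctuation inequalities in Billingsley (1968, Section 12).

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 evaluates them for several mixing rates. The theorems are proved in Section 5 and the lemmas in Section 6.

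\section{The model and the estimator}

\subsection{Dependence structure}

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(V,V')|$ over $V\in L^2(\mathcal A)$ and $V'\in L^2(\mathcal B)$. For a stationary sequence $\{W_i,i\in\mathbb Z\}$ put
\[
\rho(k)=\rho\big(\sigma(W_i,i\le0),\sigma(W_i,i\ge k)\big).
\]
We use two standard facts, both of which can be found in Bradley (2005).
\begin{itemize}
\item[(F1)] The strong and uniform mixing coefficients satisfy $4\alpha(k)\le\rho(k)\le2\phi(k)^{1/2}$.
\item[(F2)] (Cs\'aki and Fischer (1963)) If the $\sigma$-algebras $\mathcal A_j\vee\mathcal B_j$, $j=1,2,\dots$, are independent, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.
\end{itemize}

\subsection{Estimator}

Let $W_i=(X_i,Y_i,C_i)$ be stationary. The covariate $X_i$ has density $f_X$, and the survival time $Y_i\ge0$ has conditional density $f(y|x)$. The censoring time $C_i\ge0$ has a continuous survival function $H$ and is independent of $(X_i,Y_i)$. We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\ind\{Y_i\le C_i\}$ for $1\le i\le n$.

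Put $N_n(u)=n^{-1}\#\{i:T_i\le u,\delta_i=0\}$ and $R_n(u)=n^{-1}\#\{i:T_i\ge u\}$. For $t<\max_iT_i$, the Kaplan--Meier estimator of $H$ is
\[
\hat H(t)=\prod_{u\le t}\Big(1-\frac{N_n(u)-N_n(u-)}{R_n(u)}\Big).
\]
We take kernels $K$ and $\Lambda$ and the same bandwidth $h$ in both directions. With $K_j(u)=u^jK(u)$, let
\[
s_j=\frac1{nh}\sum_{i=1}^nK_j\Big(\frac{X_i-x}h\Big),\qquad
\hat t_j=\frac1{nh^2}\sum_{i=1}^nK_j\Big(\frac{X_i-x}h\Big)\Lambda\Big(\frac{T_i-y}h\Big)\frac{\delta_i}{\hat H(T_i)}.
\]
The local linear estimator of Kim et al.\ (2010) and Xiong and Ou (2019) is
\begin{equation}\label{LL}
\hat f_{LL}(y|x)=\frac{s_2\hat t_0-s_1\hat t_1}{s_0s_2-s_1^2}.
\end{equation}
We set it to zero when it is undefined.

\section{Assumptions and the main results}

Fix bounded open intervals $I$ and $J=(y_-,y_+)$ with $y_->0$, a closed rectangle $D\subset I\times J$ with nonempty interior, and a constant $A$. Write $\|\cdot\|_D$ for the supremum norm on $D$.

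\begin{itemize}
\item[(A1)] $K$ and $\Lambda$ are symmetric probability densities that vanish outside $[-1,1]$ and are Lipschitz on $\mathbb R$.
\item[(A2)] On $I\times J$, the function $f(\cdot|\cdot)$, its gradient and the Lipschitz constant of its gradient are bounded by $A$.
\item[(A3)] $1/A\le f_X\le A$ on $I$, and $P(T_1>y_+)\ge1/A$.
\item[(A4)] The sequence $\{W_i\}$ satisfies $\rho(k)\le r(k)$ for all $k\ge1$.
\item[(A5)] The function $r:[1,\infty)\to(0,1]$ is nonincreasing and tends to zero. With $a(t)=\log_2(1/r(t))$, the ratio $a(t)/\log t$ is nonincreasing on $[t_0,\infty)$ for some $t_0>1$.
\end{itemize}

Let $\cP(r)$ be the set of laws of the sequences in Section 2.2 that satisfy (A2)--(A4).

For the lower bounds, fix a reference law of $(X,Y,C)$ that satisfies (A2) and (A3) with $A/2$ in place of $A$. We require its conditional density $f_0$ to be at least some $c_0>0$ on $I\times J$, and we write $g_0$ for its joint density of $(X,Y)$. Such a law exists when $A$ is large enough, which we assume. An example is the lognormal model simulated by Xiong and Ou (2019). Let $\cP_0(r)$ consist of the members of $\cP(r)$ with the following properties.
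\begin{itemize}
\item The $X_i$ are i.i.d.\ with the reference distribution.
\item The $C_i$ are i.i.d.\ with the reference distribution, and independent of the whole sequence $\{(X_i,Y_i)\}$.
\item For $i\ne j$, the density of $(X_i,Y_i,X_j,Y_j)$ is at most $4g_0\otimes g_0$.
\end{itemize}

\begin{remark}
The last property implies all four joint density conditions of Xiong and Ou (2019). Our upper bounds need none of them. Assumption (A5) covers polynomial, logarithmic and iterated logarithmic rates. With $a_n=a(n)$, it gives $a_n\to\infty$, $a_n=O(\log n)$, and, whenever $n$ and $n^s$ are at least $t_0$,
\begin{equation}\label{reg}
a(n^s)\ge sa_n\quad(s\le1),\qquad a(n^s)\le sa_n\quad(s\ge1).
\end{equation}
\end{remark}

For $-1<\eps<1$ and $0<\beta<1$ put
\[
\Psi_n(\eps)=\Big(\frac{\log n}n\Big)^{1/3}n^{(1+\eps)/(9a_n)},
\]
\[
\kappa_n(\beta,\eps)=\log(1/\beta)\,\beta^{-(1+\eps)/a_n},\qquad
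\psi_n(\beta,\eps)=\Big(\frac{\kappa_n(\beta,\eps)}n\Big)^{1/3}.
\]
The symbols $c$ and $\Const$ denote positive constants that may change between occurrences. They, and the meaning of ``$n$ large'', may depend on $r,A,I,J,D$, the kernels, the reference law and the parameters $\eps,\nu$ below. They do not depend on $n$, $\beta$ or the member of $\cP(r)$.

\begin{theorem}
Let (A5) hold and let $0<\eps<1$. There is $c>0$ for which the following hold.

(i) With the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{P\in\cP_0(r)}P\big(\|\hat f_n-f\|_D\ge c\Psi_n(-\eps)\big)\ge\tfrac12.
\]

(ii) For every sequence of estimators $\hat f_n$ there is one $P\in\cP_0(r)$, not depending on $n$, with
\[
\limsup_{n\to\infty}P\big(\|\hat f_n-f\|_D\ge c\Psi_n(-\eps)\big)\ge\tfrac12.
\]
\end{theorem}

\begin{theorem}
Let (A1) and (A5) hold, let $0<\eps<1$, and take $h=\Psi_n(\eps)^{1/2}$. Then
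\[
\lim_{n\to\infty}\ \sup_{P\in\cP(r)}P\big(\|\hat f_{LL}-f\|_D>\Const\,\Psi_n(\eps)\big)=0.
\]
\end{theorem}

\begin{theorem}
Let (A5) hold. Fix $(x,y)\in D$, $0<\eps<1$ and $\nu\ge1$. The following hold for $n$ large and all $\beta\in[n^{-\nu},1/8]$.

(i) Every estimator satisfies
\[
\sup_{P\in\cP_0(r)}P\big(|\hat f_n(y|x)-f(y|x)|\ge c\,\psi_n(\beta,-\eps)\big)>\beta.
\]

(ii) If also (A1) holds, $\sum_jr(2^j)<\infty$ and $h=\psi_n(\beta,\eps)^{1/2}$, then
\[
\sup_{P\in\cP(r)}P\big(|\hat f_{LL}(y|x)-f(y|x)|>\Const\,\psi_n(\beta,\eps)\big)\le\beta.
\]
\end{theorem}

\begin{remark}
By (A5), $a_n/\log n$ has a limit. If the limit is positive, then $n^{1/a_n}$ is bounded. Otherwise $n^{1/a_n}\to\infty$. Hence the uniform rate $(\log n/n)^{1/3}$ is attainable on $\cP(r)$ if and only if $r(k)=O(k^{-\lambda})$ for some $\lambda>0$. When it is not attainable, the theorems determine the logarithm of the loss up to a factor $1+o(1)$. They do not determine the loss itself up to a constant.
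\end{remark}

\begin{remark}
By (F1), the lower bounds also hold for the larger class defined by $\alpha(k)\le r(k)$. So a uniform version of the results of Xiong and Ou (2019) with the i.i.d.\ rate is false under every subpolynomial mixing bound that satisfies (A5). This remains so if the estimator is changed, if $H$ and $f_X$ are known, and if $\alpha$-mixing is strengthened to $\rho$-mixing.
\end{remark}

\begin{remark}
Suppose that $\sum_jr(2^j)<\infty$ and $n^{-\nu}\le\beta_n\le1/8$. Balancing the bias against a normal quantile suggests confidence intervals of level $1-\beta_n$ with length of order $(\log(1/\beta_n)/n)^{1/3}$. By Theorem 3.3, fixed-length intervals of this order that are valid on $\cP(r)$ exist if and only if $\log(1/\beta_n)=O(\log(1/r(n)))$. For the analogous question about the mean of independent heavy-tailed data, see Devroye et al.\ (2016).
\end{remark}

\section{Examples}

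Table 1 evaluates the bounds for three families of mixing rates. Each satisfies (A5) and $\sum_jr(2^j)<\infty$. By Theorem 3.3, the optimal error at a fixed point and a fixed level $\beta\le1/8$ is of order $n^{-1/3}$ in every row. The uniform errors differ. The loss is bounded in the first row, and it exceeds every power of $\log n$ in the other two. These comparisons are asymptotic, and we have not optimized the multiplicative constants.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2}
\caption{The loss in the uniform rate, and the levels at which intervals keep the i.i.d.\ order}
\begin{tabular}{lcc}
\hline
$r(k)$ for large $k$ & $\log n^{1/(9a_n)}$ & range of $\log(1/\beta_n)$\\
\hline
$k^{-\lambda}$, $\lambda>0$ & $\dfrac{\log2}{9\lambda}$ & $O(\log n)$\\
$\exp\{-(\log k)^s\}$, $0<s<1$ & $\dfrac{\log2}{9}(\log n)^{1-s}$ & $O((\log n)^s)$\\
$(\log k)^{-\lambda}$, $\lambda>1$ & $\dfrac{\log2}{9\lambda}\cdot\dfrac{\log n}{\log\log n}$ & $O(\log\log n)$\\
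\hline
\end{tabular}
\end{table}

\section{Proofs of the main results}

Assumption (A5) is in force from now on, and we write $a=a_n$. In Lemmas 5.1--5.3, $\{\xi_i\}$ is stationary and centered, and $S_N=\xi_1+\dots+\xi_N$. Put
\[
\Gamma_n=\exp\Big\{\sum_{0\le j\le\log_2n}r(2^{j/4})\Big\}.
\]

\begin{lemma}
Suppose that $\{\xi_i\}$ has $\rho(k)\le r(k)$ for all $k$. For $N\le n$ and every $\mathcal I\subset\{1,\dots,N\}$,
\[
E\Big(\sum_{i\in\mathcal I}\xi_i\Big)^2\le\Const\,N\Gamma_nE\xi_1^2.
\]
Moreover, $\Gamma_n\le\Const\,n^{\eps/a}$ for each $\eps>0$, and $\Gamma_n$ is bounded if $\sum_jr(2^j)<\infty$.
\end{lemma}

\begin{remark}
Variance bounds of this form are classical; see Peligrad (1987) and Shao (1995). We give the short proof because we need subsets, and constants that are uniform over the class.
\end{remark}

\begin{lemma}
For each $\theta\in(0,1/2]$ there is a constant $c_\theta$, depending only on $\theta$, with the following property. Suppose that $|\xi_i|\le B$ and that $ES_N^2\le Nw$ for all $N\le n$. If $q\ge2$ and
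\begin{equation}\label{small}
c_\theta\,q^{1/\theta}\,2^{(1-\theta)q}\rho(1)\le1,
\end{equation}
then $\|S_N\|_q\le c_\theta(\sqrt{qNw}+qN^\theta B)$ for all $N\le n$.
\end{lemma}

\begin{lemma}
Fix $0<\eps<1$ and $\nu\ge1$. Suppose that $\{\xi_i\}$ has $\rho(k)\le r(k)$ for all $k$, that $|\xi_i|\le1$, and that $E\xi_1^2\le v$ with $n^{-1/2}\le v\le1$. For $n$ large and $n^{-\nu}\le\beta\le1/2$,
\[
P\Big(|S_n|>\Const\sqrt{nv\,\Gamma_n\,\kappa_n(\beta,\eps)}\Big)\le\beta.
\]
The constant and the threshold for $n$ depend only on $r,\eps,\nu$.
\end{lemma}

\begin{lemma}
Fix $\nu\ge1$. For $n$ large and all $P\in\cP(r)$, with probability at least $1-n^{-\nu}$ we have $\max_iT_i>y_+$ and $\sup_{u\le y_+}|\hat H(u)-H(u)|\le n^{-2/5}$.
\end{lemma}

The last lemma contains the main construction. Let $p,\Delta\in(0,1)$, and let $\{\sigma_i\}$ be a stationary $\{0,1\}$-valued sequence. Its \emph{$(p,\Delta)$-record} is the sequence $\{U_i\}$ whose terms are conditionally independent given $\sigma$, with
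\[
P(U_i=\pm1\mid\sigma)=\frac p2(1\pm\Delta\sigma_i),\qquad P(U_i=0\mid\sigma)=1-p.
\]

\begin{lemma}
Fix $0<\eps<1$ and $\nu\ge1$. There is $c_*>0$ such that the following holds for $n$ large. If $n^{-\nu}\le\beta\le1/2$ and $np\Delta^2\le c_*\kappa_n(\beta,-\eps)$, then there is a stationary $\{0,1\}$-valued sequence $\sigma$ with $E\sigma_0\le1/2$ such that:

(i) its $(p,\Delta)$-record has $\rho(k)\le r(k)$ for all $k\ge1$;

(ii) the law of $(U_1,\dots,U_n)$ for the constant sequence $1$ has a density $L$ with respect to the law for $\sigma$, and $EL^2\le1/\beta$ under the latter.
\end{lemma}

\begin{proof}[Proof of Theorem 3.1]
\emph{Step 1: from records to survival data.}
Fix a smooth function $\chi$ with compact support in $(0,1)^2$, such that $\max|\chi|=1$ and $\int\chi(x,y)\,dy=0$ for all $x$. Let $Q_1,Q_2,\dots$ be a finite or countable family of disjoint open squares in $I\times J$, with sides $\tau_j\le1$. Let $\chi_j$ be $\chi$ translated and dilated to $Q_j$, and put
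\[
P_j=\int_{Q_j}g_0,\qquad p_j=\frac{c_0}A\tau_j^2,\qquad\Delta_j=c_1\tau_j^2,
\]
where $c_1\in(0,1)$ is a small constant. Then $p_j\le P_j\le\Const\,p_j$. Assume that $\sum_jp_j\le1/2$.

Take independent pairs $(\sigma^{(j)},U^{(j)})$, where $U^{(j)}$ is the $(p_j,\Delta_j)$-record of $\sigma^{(j)}$ and has $\rho(k)\le r(k)$ for all $k$. At time $i$, select the smallest $j$ with $U_i^{(j)}\ne0$. Conditionally on all the $\sigma$'s, this selects $j$ with probability
\[
p_j'=p_j\prod_{l<j}(1-p_l)\in[p_j/2,p_j].
\]
Let $f_X$ be the reference design density. Using fresh randomness at each time, draw $(X_i,Y_i)$ as follows.
\begin{itemize}
\item If $j$ is selected, use the density $\{g_0\ind_{Q_j}+U_i^{(j)}c_0f_X\chi_j\}/P_j$.
\item If no index is selected, use the density $g_0\{1-\sum_jp_j'\ind_{Q_j}/P_j\}/(1-\sum_jp_j')$.
\end{itemize}
Both are probability densities. Add independent i.i.d.\ censoring times with the reference law. The rule that turns the records into data does not depend on the laws of the $\sigma^{(j)}$.

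The resulting sequence is stationary, and it satisfies (A4) by (F2). Given the $\sigma$'s, the pairs $(X_i,Y_i)$ are independent, with densities
\begin{equation}\label{cond}
f_X(x)\Big\{f_0(y|x)+\sum_j\lambda_j\sigma_i^{(j)}\chi_j(x,y)\Big\},\qquad\lambda_j=\frac{c_0p_j'\Delta_j}{P_j}.
\end{equation}
Here $c\tau_j^2\le\lambda_j\le c_0c_1\tau_j^2$. The densities \eqref{cond} are at most $2g_0$, have $X$-marginal $f_X$, and leave $P(Y_i>y_+)$ unchanged. The conditional density of $Y_i$ given $X_i$ is
\begin{equation}\label{marg}
f=f_0+\sum_j\lambda_j\,(E\sigma_0^{(j)})\,\chi_j.
\end{equation}
The summands have disjoint supports, and their derivatives of order at most two are bounded by $\Const\,c_1$. So (A2) holds if $c_1$ is small, and the process belongs to $\cP_0(r)$.

\emph{Step 2: proof of (i).}
Take
\[
\beta=n^{-(1-\eps/2)/3},\qquad m=\lceil n^{(1-\eps/4)/3}\rceil,\qquad\tau^2=\psi_n(\beta,-\eps/2).
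\]
Then $\tau^2\ge c\Psi_n(-\eps)$ and $\tau=n^{-1/6+o(1)}$. Also $m\beta\to\infty$ and $m\tau^2\to0$. Place $m$ disjoint squares of side $\tau$ in $D$. They fit into a vertical strip of width at most $\Const(m\tau^2+\tau)=o(1)$.

We have $np_j\Delta_j^2=(c_0c_1^2/A)\kappa_n(\beta,-\eps/2)$, so Lemma 5.5 applies with $\eps/2$ if $c_1$ is small. Let $P^{0}$ be the process of Step 1 in which each $\sigma^{(j)}$ has the law given by that lemma. Let $P^{j}$ be the same process except that $\sigma^{(j)}\equiv1$. The record of a constant sequence is i.i.d., so all these processes lie in $\cP_0(r)$. By \eqref{marg}, their conditional densities satisfy
\[
\|f^{j}-f^{0}\|_D\ge\lambda_j/2\ge2c\Psi_n(-\eps),\qquad1\le j\le m.
\]

On the records up to time $n$, the mixture $m^{-1}\sum_jP^{j}$ has density $m^{-1}\sum_jL_j$ with respect to $P^{0}$. Under $P^0$ the $L_j$ are independent, with mean one and variance at most $1/\beta$. The total variation distance is therefore at most $(m\beta)^{-1/2}$, and passing from the records to the data cannot increase it.

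Let $\mathcal E_j=\{\|\hat f_n-f^{j}\|_D\ge c\Psi_n(-\eps)\}$. Then $\mathcal E_0^c\subset\mathcal E_j$ for $j\ge1$. Hence
\begin{equation}\label{bayes}
\frac12P^{0}(\mathcal E_0)+\frac1{2m}\sum_{j=1}^mP^{j}(\mathcal E_j)\ge\frac12-\frac1{2\sqrt{m\beta}},
\end{equation}
which proves (i).

\emph{Step 3: proof of (ii).}
Choose $n_1<n_2<\cdots$ so large that the strips of Step 2 for these sample sizes can be placed disjointly in $D$, and the sum of all the $p_j$ is at most $1/2$. Apply Step 1 to all these squares together. Let $m_k$ be the number of squares at level $k$.

For $\omega=(\omega_k)$ with $\omega_k\in\{0,\dots,m_k\}$, define $P^\omega\in\cP_0(r)$ as follows. At level $k$ use the sequences of Lemma 5.5 for sample size $n_k$, except that square number $\omega_k$ gets the constant sequence $1$ if $\omega_k\ne0$. Let $e_k(\omega)$ be the $P^\omega$-probability of the event in (ii) at $n=n_k$.

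Now let the $\omega_k$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m_k\}$. When the other coordinates are fixed, the other levels only contribute independent randomness with a fixed law. So the argument for \eqref{bayes} applies to level $k$, and gives $Ee_k(\omega)\ge1/2-o(1)$. Fatou's lemma, applied to $1-e_k$, gives $E\limsup_ke_k(\omega)\ge1/2$. Thus $\limsup_ke_k(\omega)\ge1/2$ for some $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem 3.2]
\emph{Step 1: reduction to five averages.}
Let $t_j$ be $\hat t_j$ with $H$ in place of $\hat H$. Since $C_i$ is independent of $(X_i,Y_i)$,
\[
Es_j=\int K_j(u)f_X(x+hu)\,du,
\]
\[
Et_j=\iint K_j(u)\Lambda(u')f(y+hu'|x+hu)f_X(x+hu)\,du\,du'.
\]
By (A2) and the symmetry of $\Lambda$, uniformly on $D$,
\[
Et_j=f(y|x)Es_j+h\,\partial_xf(y|x)Es_{j+1}+O(h^2).
\]
By (A3),
\[
Es_0Es_2-(Es_1)^2\ge\frac1{2A^2}\iint(u-u')^2K(u)K(u')\,du\,du'>0.
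\]
So \eqref{LL}, evaluated at these expectations, equals $f(y|x)+O(h^2)$. It is also a Lipschitz function of its five arguments near them.

On the event of Lemma 5.4, $|\hat t_j-t_j|\le\Const\,n^{-2/5}t_0$, and $n^{-2/5}=o(h^2)$. On that event we therefore have $|\hat f_{LL}(y|x)-f(y|x)|\le\Const\,h^2$ at every point of $D$ where
\begin{equation}\label{five}
\max_{j\le2}|s_j-Es_j|+\max_{j\le1}|t_j-Et_j|\le\Const\,h^2.
\end{equation}

\emph{Step 2: \eqref{five} holds on all of $D$.}
Fix $j\in\{0,1\}$. For $z=(x,y)$ write $t_j=(nh^2)^{-1}\sum_i\zeta_z(W_i)$. The function $\zeta_z$ is bounded by a constant and vanishes outside an event of probability at most $\Const\,h^2$. By (A1), $|\zeta_z-\zeta_{z'}|\le\Const|z-z'|/h$.

For $0\le l\le\lceil\log_2n\rceil$ take a $2^{-l}h$-net of $D$ with at most $\Const\,4^lh^{-2}$ points. Link each point of net $l\ge1$ to a nearest point of net $l-1$. We apply Lemma 5.3 to the centered functions $\zeta_z$ of net $0$, and to the centered differences $2^l(\zeta_z-\zeta_{z'})$ along the links, each divided by a suitable constant. We use the parameters $v=h^2$, $\eps/2$ and $\beta_l=8^{-l}n^{-1/3}\ge n^{-4}$. The exceptional probabilities add up to at most
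\[
\Const\,h^{-2}n^{-1/3}\le\Const(\log n)^{-1/3}.
\]

Since $a\to\infty$ and $\Gamma_n\le\Const\,n^{\eps/(6a)}$, for $n$ large
\[
\Gamma_n\kappa_n(\beta_l,\eps/2)\le\Const(1+l)2^l(\log n)\,n^{(1+\eps)/(3a)}=\Const(1+l)2^lnh^6.
\]
Outside the exceptional event, summing along the links gives
\[
\sup_D|t_j-Et_j|\le\Const\sum_l2^{-l}\Big(\frac{(1+l)2^lnh^6}{nh^2}\Big)^{1/2}+\frac{\Const}{nh^2}\le\Const\,h^2.
\]
The term $\Const/(nh^2)$ accounts for the distance to the finest net. The same argument applies to $s_j$, with $v=h$ and normalization $nh$, and gives a smaller bound.
\end{proof}

\begin{proof}[Proof of Theorem 3.3]
(i) Use Step 1 of the proof of Theorem 3.1 with one square, of side $\tau=\psi_n(4\beta,-\eps)^{1/2}$, placed so that $|\chi_1(x,y)|=1$. Let $P^0$ use the sequence of Lemma 5.5 for $4\beta$, and let $P^1$ use the constant sequence $1$. By \eqref{marg}, the two values of $f(y|x)$ differ by at least $2c\,\psi_n(\beta,-\eps)$.

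Let $\mathcal E$ be the event that the estimate is at distance less than $c\,\psi_n(\beta,-\eps)$ from the value under $P^1$. If both error probabilities were at most $\beta$, the Cauchy--Schwarz inequality would give
\[
\frac78\le P^1(\mathcal E)\le\Big(\frac{P^0(\mathcal E)}{4\beta}\Big)^{1/2}\le\frac12,
\]
which is impossible.

(ii) Now $\Gamma_n$ is bounded, $nh^6=\kappa_n(\beta,\eps)$, and $n^{-1/3}\le h^2\le n^{-1/3+o(1)}$. Apply Lemma 5.3 with $\beta/6$ to each of the five averages. This shows that \eqref{five} holds at $(x,y)$ with probability at least $1-5\beta/6$. The event of Lemma 5.4, with $\nu+1$ in place of $\nu$, fails with probability at most $\beta/6$. Step 1 of the proof of Theorem 3.2 completes the argument.
\end{proof}

\section{Proofs of lemmas}

\begin{proof}[Proof of Lemma 5.1]
Let $V(N)$ be the largest $L^2$ norm of a sum over a subset of $\{1,\dots,N\}$. Split $\{1,\dots,2N\}$ into its first $N$ indices, the next $\lceil N^{1/4}\rceil$, and the rest. This gives
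\[
V(2N)\le\{2(1+r(N^{1/4}))\}^{1/2}V(N)+2N^{1/4}V(1).
\]
So $V_j=2^{-j/2}V(2^j)$ satisfies
\[
V_{j+1}\le\exp\{r(2^{j/4})/2\}V_j+2^{1-j/4}V_0.
\]
Iterating, and using the monotonicity of $V$, proves the variance bound.

Fix $\eta>0$, and choose $j_0\ge1$ with $2^{j_0/4}\ge t_0$ and $r(2^{j_0/4})\le\eta^2$. For $j_0\le j\le\log_2n$, \eqref{reg} gives
\[
r(2^{j/4})\le\eta\,r(2^{j/4})^{1/2}\le\eta\,2^{-ja/(8\log_2n)}.
\]
Hence $\log\Gamma_n\le j_0+17\eta(\log n)/a$, and we take $\eta=\eps/17$. The last assertion follows from the monotonicity of $r$.
\end{proof}

\begin{proof}[Proof of Lemma 5.2]
For $x>0$ put $u_q(x)=\sqrt{qxw}+qx^\theta B$. This function is increasing and concave, and
\begin{equation}\label{u}
u_q(sx)\le s^\theta u_q(x)\quad(0<s\le1),\qquad u_{q/2}(x/2)\le\tfrac12u_q(x).
\end{equation}
Let
\[
M_q=\max\Big\{4,\ \max_{N\le n}\frac{\|S_N\|_q}{u_q(N)}\Big\}<\infty,\qquad m_q=\lceil2(8q)^{1/\theta}\rceil.
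\]
Choose $q_0=q_0(\theta)\ge8$ such that $m_q2^{-q}\le1/4$ for all $q\ge q_0$. If $c_\theta$ is large, \eqref{small} implies
\begin{equation}\label{small2}
2m_{q'}2^{(1-\theta)q'}\rho(1)\le\tfrac14\qquad\text{for }q_0\le q'\le\max(q,q_0).
\end{equation}
The case $q<q_0$ follows from the case $q=q_0$, so let $q\ge q_0$.

Fix $N\le n$. If $N\le m_q$, split $\{1,\dots,N\}$ into singletons. Otherwise split it into $m_q$ intervals of length at most $2N/m_q$. Write $S_{\mathcal I}$ for the sum over a piece $\mathcal I$. Call $k<N$ a \emph{cut} if it is the right end of a piece.

Suppose that $S_N\ne0$ and that $|S_{\mathcal I}|\le|S_N|/(4q)$ for every piece. At the first right end $k$ with $S_k/S_N\ge1/2-1/(4q)$, we have $S_k/S_N\le1/2$. So $k$ is a cut, and both $|S_k|$ and $|S_N-S_k|$ are at least $(1/2-1/(4q))|S_N|$. Since $(1/2-1/(4q))^{-q}\le2^{q+1}$, in all cases
\begin{equation}\label{split}
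|S_N|^q\le(4qB)^q+\ind\{N>m_q\}(4q)^q\sum_{\mathcal I}|S_{\mathcal I}|^q+2^{q+1}\sum_{\text{cuts }k}|S_k|^{q/2}|S_N-S_k|^{q/2}.
\end{equation}

The first term on the right is at most $4^qu_q(N)^q$. By \eqref{u} and $(2/m_q)^\theta\le1/(8q)$, the second has expectation at most $m_q2^{-q}M_q^qu_q(N)^q$. For the third we use the definition of $\rho(1)$, then concavity, and then \eqref{u}:
\begin{align*}
E|S_k|^{q/2}|S_N-S_k|^{q/2}
&\le\rho(1)\big(\|S_k\|_q\|S_{N-k}\|_q\big)^{q/2}+\big(\|S_k\|_{q/2}\|S_{N-k}\|_{q/2}\big)^{q/2}\\
&\le\rho(1)M_q^qu_q(N/2)^q+M_{q/2}^qu_{q/2}(N/2)^q\\
&\le\big\{\rho(1)2^{-\theta q}M_q^q+2^{-q}M_{q/2}^q\big\}u_q(N)^q.
\end{align*}
There are fewer than $m_q$ cuts. Thus \eqref{split} and \eqref{small2} give $M_q^q\le4^q+\frac12M_q^q+2m_qM_{q/2}^q$, and so
\begin{equation}\label{rec}
M_q\le(6m_q)^{1/q}M_{q/2}.
\end{equation}
The same holds with any $q'\in[q_0,q]$ in place of $q$.

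Apply \eqref{rec} repeatedly until the order reaches some $q'\in[q_0,2q_0)$. The product of the factors is bounded in terms of $\theta$, because $\sum_j(1+j)2^{-j}<\infty$.

It remains to bound $M_{q'}$. With $s=2/(q'-2)$, H\"older's inequality gives $\|S_N\|_{q'/2}\le\|S_N\|_2^s\|S_N\|_{q'}^{1-s}$. Since $\|S_N\|_2\le u_{q'}(N)\le2u_{q'/2}(N)$, it follows that $M_{q'/2}\le4M_{q'}^{1-s}$. One more use of \eqref{rec} gives $M_{q'}^s\le4(6m_{q'})^{1/q'}$, which bounds $M_{q'}$ in terms of $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma 5.3]
Let $w=\Const\,v\Gamma_n\ge n^{-1/2}$ be the variance bound per index given by Lemma 5.1. Cut the sequence into blocks of length $g$. The odd-numbered block sums form a stationary sequence whose first $\rho$-coefficient is at most $r(g)$. By Lemma 5.1, a sum of $N$ consecutive ones within $\{1,\dots,n\}$ has variance at most $2Ngw$. The same holds for the even-numbered sums. We use this for two values of $g$.

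\emph{Step 1: moments of order at most $q_1=a/20$.}
Take $g=\lceil n^{1/20}\rceil$, so that $r(g)\le2^{-q_1}$ by \eqref{reg}. For $n$ large, \eqref{small} holds with $\theta=1/10$ for all $2\le q\le q_1$. Apply Lemma 5.2 with $B=g$ to the odd and the even blocks, and bound the incomplete block by $g$. For $N\le n$ this gives
\begin{equation}\label{low}
\|S_N\|_q\le\Const\big(\sqrt{qNw}+qn^{3/20}\big)\le\Const\sqrt{qw\max(N,n^{9/10})}.
\end{equation}
The second inequality uses $(wn^{9/10})^{1/2}\ge n^{1/5}$ and $q=O(\log n)$.

If $\log(1/\beta)\le q_1$, the lemma follows from \eqref{low} and Markov's inequality with $q=\max\{2,\log(1/\beta)\}$. Assume from now on that $a<20\log(1/\beta)$.

\emph{Step 2: truncation.}
Put $\eta=\eps/10$, $g=\lceil n^{1-\eta}\rceil$ and $B=\sqrt{gw}\,n^{\eta^2/2}$. Then $B\le\sqrt{2nw}$. If $Z$ is a sum of at most $g$ consecutive terms, \eqref{low} gives
\[
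B^2P(|Z|>B)\le EZ^2\ind\{|Z|>B\}\le B^2\big(\Const\sqrt{q_1}\,n^{-\eta^2/2}\big)^{q_1}\le n^{-\nu-10}
\]
for $n$ large, because $q_1\to\infty$ and $q_1=O(\log n)$.

Write each complete block sum as $Z_j=Z_j'+Z_j''$, where $Z_j'$ is $Z_j\ind\{|Z_j|\le B\}$ minus its mean. Then $|Z_j'|\le2B$ and $\|Z_j''\|_2\le n^{-\nu/2-5}$. The incomplete block and $\sum_jZ_j''$ together exceed $B+1$ in absolute value with probability at most $\beta/2$. A sum of $N$ consecutive odd, or even, terms $Z_j'$ has variance at most $8Ngw$.

\emph{Step 3: the moment of order $q=2a/(1+\eps)$.}
Take $\theta=1/2-\eta$. We have $r(g)\le2^{-(1-\eta)a}$ and
\[
\frac{(1-\theta)q}{a}=\frac{1+2\eta}{1+\eps}<1-\eta.
\]
So \eqref{small} holds for $n$ large. There are at most $n/g\le n^\eta$ complete blocks, and Lemma 5.2 gives
\[
\Big\|\sum_jZ_j'\Big\|_q\le\Const\big(\sqrt{qnw}+qn^{\eta/2-\eta^2}B\big)\le\Const\sqrt{nw}\,\big(\sqrt q+qn^{-\eta^2/2}\big)\le\Const\sqrt{anw}.
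\]
By Markov's inequality, $|\sum_jZ_j'|\le\Const\sqrt{anw}\,\beta^{-(1+\eps)/(2a)}$ with probability at least $1-\beta/2$. Since $a<20\log(1/\beta)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma 5.4]
The distribution function of $T_1$ is continuous, and its increments dominate those of $EN_n$ and $-ER_n$. Apply Lemma 5.3, with $v=1$ and $\beta=n^{-\nu-2}$, to $N_n$ and $R_n$ at the quantiles of $T_1$ of orders $0,1/n,\dots,1$. By monotonicity, with probability at least $1-n^{-\nu}$,
\[
\sup_u|N_n(u)-EN_n(u)|+\sup_u|R_n(u)-ER_n(u)|\le n^{-1/2+o(1)}.
\]
On this event, (A3) shows that $R_n\ge1/(2A)$ on $[0,y_+]$ and that $\max_iT_i>y_+$.

Let $\hat\Theta(t)=\int_0^tdN_n/R_n$ and $\Theta(t)=\int_0^td(EN_n)/ER_n=-\log H(t)$. Integration by parts gives $\sup_{t\le y_+}|\hat\Theta(t)-\Theta(t)|\le n^{-1/2+o(1)}$. The Duhamel equation (Gill and Johansen (1990)) states that
\[
\frac{\hat H(t)}{H(t)}-1=-\int_0^t\frac{\hat H(u-)}{H(u)}\,d(\hat\Theta-\Theta)(u).
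\]
On $[0,y_+]$ the integrand has supremum and total variation at most $2A$. A second integration by parts gives $\sup_{t\le y_+}|\hat H(t)-H(t)|\le n^{-1/2+o(1)}$, uniformly over $\cP(r)$.
\end{proof}

\begin{proof}[Proof of Lemma 5.5]
Put
\[
d=(1+\eps/2)a,\qquad c_2=6\cdot2^{11},\qquad z=\beta^{-1/d}/c_2,\qquad c_*=\eps/(2c_2^2).
\]
For one term of the record, the likelihood ratio of $\sigma_i=1$ to $\sigma_i=0$ is $1+\Delta U_i$. Its second moment under $\sigma_i=0$ is $1+p\Delta^2$.

Suppose first that $z<1$. Then $\beta^{-1/a}\le c_2^2$, so $np\Delta^2\le\log(1/\beta)$. Take $\sigma\equiv0$. The record is i.i.d., and $EL^2=(1+p\Delta^2)^n\le1/\beta$.

From now on let $z\ge1$, and put $\ell=\lfloor n/z\rfloor$. Since $z=n^{o(1)}$, we have $\ell\ge n/(2z)\ge d$ for $n$ large. With $x=\log(1/\beta)/a$,
\[
az\ge\frac a{c_2}e^{(1-\eps/2)x}\ge\frac a{c_2}\cdot\frac{\eps x}2\,e^{(1-\eps)x}\ge c_*\kappa_n(\beta,-\eps).
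\]
Hence
\begin{equation}\label{hide}
\ell p\Delta^2\le a.
\end{equation}

\emph{Step 1: the sequence $\sigma$, and proof of (ii).}
Let $\gamma=2^{-10a}$. Put
\[
\pi_s=\gamma\ell^ds^{-d-2}\quad\text{for integers }\ell\le s\le3n,
\]
and $\pi_s=0$ otherwise. Then $\sum_ss\pi_s\le\gamma(1/\ell+1/d)\le\gamma$. A random \emph{word} is a run of $s$ ones with probability $\pi_s$, and a single zero with the remaining probability. Its mean length $\mu$ lies in $[1,1+\gamma]$. Let $\sigma$ be the stationary version of a concatenation of i.i.d.\ words. Then $E\sigma_0\le\gamma$.

A run of length $s\ge n$ covers $\{1,\dots,n\}$ in $s-n+1$ positions, each of probability $\pi_s/\mu$. For $n$ large, it follows that
\[
P(\sigma_1=\dots=\sigma_n=1)\ge\sum_{s=2n}^{3n}\frac{n\pi_s}\mu\ge\frac\gamma{18}\Big(\frac\ell{3n}\Big)^d\ge(c_2z)^{-d}=\beta.
\]
Conditionally on this event, $(U_1,\dots,U_n)$ has the law that belongs to the constant sequence $1$. So $L\le1/\beta$. Since $EL=1$, (ii) follows.

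\emph{Step 2: decomposition of a correlation.}
Let $V$ be a function of $(U_i)_{i\le0}$ and $V'$ a function of $(U_i)_{i\ge1}$, both with mean zero and variance one. With probability $1/\mu$, a word ends at time $0$. Otherwise a run has $i\ge1$ letters up to time $0$ and $j\ge1$ letters after it. This state $(i,j)$ has probability $\pi_{i+j}/\mu$, and all such states together have probability at most $\gamma$.

Given the state, the past and the future of the record are independent. If a word ends at $0$, the past of $\sigma$, read backwards, consists of i.i.d.\ words. In state $(i,j)$ it consists of $i$ ones followed by i.i.d.\ words, whatever $j$ is. Let $e_0$ and $e_i$ be the corresponding conditional means of $V$. Define $e_0'$ and $e_j'$ for $V'$ in the same way. With $\bar\pi_i=\sum_{s>i}\pi_s$,
\begin{equation}\label{dec}
EVV'=\frac{e_0e_0'}\mu+\sum_{i,j\ge1}\frac{\pi_{i+j}}\mu e_ie_j',\qquad
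\sum_{i\ge1}\frac{\bar\pi_i}\mu e_i^2\le1,\qquad\sum_{j\ge1}\frac{\bar\pi_j}\mu(e_j')^2\le1.
\end{equation}
Since $EV=0$, the Cauchy--Schwarz inequality gives $|e_0|/\mu\le\sqrt\gamma$, and likewise for $e_0'$. So the first term of $EVV'$ is at most $2\gamma$ in absolute value.

\emph{Step 3: short runs, $i+j<4\ell$.}
Let $\mathbb Q_i$ be the law of the past of the record when the past of $\sigma$ consists of $i$ zeros followed by i.i.d.\ words. For $i<4\ell$, the probability that a word ends at $0$ and that the last $i$ words are zeros is at least $\mu^{-1}(1-\gamma/\ell)^{4\ell}\ge1/4$. Therefore $\int V^2\,d\mathbb Q_i\le4$.

The law of the past of the record in state $(i,j)$ has density $\prod_{-i<k\le0}(1+\Delta U_k)$ with respect to $\mathbb Q_i$. By the Cauchy--Schwarz inequality and \eqref{hide},
\[
e_i^2\le4(1+p\Delta^2)^i\le4\exp(4a).
\]
The same holds for $e_j'$. So the short runs contribute at most $4\gamma\exp(4a)\le4\cdot2^{-4a}$ to $|EVV'|$.

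\emph{Step 4: long runs, $i+j\ge4\ell$.}
We use the weighted Schur test, as in the usual proof of Hilbert's inequality. Put $i^*=\max(i,\ell)$ and $j^*=\max(j,\ell)$. For $i+j\ge4\ell$ we have $\sqrt{i^*j^*}\le(i+j)/2$. If $i,j\ge\ell$, this is the inequality of the means. If one of them is less than $\ell$, it follows from $i^*j^*\le\ell(i+j)$. With $\mathcal S_i=\{s:s>i,\ \ell\le s\le3n\}$, we obtain
\begin{equation}\label{schur}
\sum_{j\ge1:\,i+j\ge4\ell}\pi_{i+j}\Big(\frac{j^*}{i^*}\Big)^{d/2}\le2^{-d}\gamma\Big(\frac\ell{i^*}\Big)^d\sum_{s\in\mathcal S_i}s^{-2}.
\end{equation}

The terms with $s\le i^*(1+1/d)$ make up at least a fraction $1/(16d)$ of the last sum. This is clear if $3n\le i^*(1+1/d)$. Otherwise there are at least $i^*/(2d)$ such terms, each at least $(2i^*)^{-2}$, while the whole sum is at most $2/i^*$. These terms satisfy $(i^*)^{-d}\le(1+1/d)^ds^{-d}\le3s^{-d}$. So the right side of \eqref{schur} is at most $48d\,2^{-d}\bar\pi_i$.

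The same bound holds with $i$ and $j$ exchanged. Now
\[
2|e_ie_j'|\le(j^*/i^*)^{d/2}e_i^2+(i^*/j^*)^{d/2}(e_j')^2.
\]
By \eqref{dec}, the long runs contribute at most $48d\,2^{-d}$ to $|EVV'|$.

\emph{Step 5: proof of (i).}
For $n$ large, Steps 2--4 and \eqref{reg} give
\[
\rho(1)\le2\gamma+4\cdot2^{-4a}+48d\,2^{-d}\le2^{-(1+\eps/4)a}\le r(n^{1+\eps/4}).
\]
By monotonicity, $\rho(k)\le r(k)$ for all $k\le n^{1+\eps/4}$.

For larger $k$, consider the Markov chain whose state at time $i$ is the number of letters of the current word that come after $i$. From any state it visits $0$ within $3n$ steps. Started at $0$, it is away from $0$ at any given time with probability at most $\sum_s(s-1)\pi_s\le1/2$. So from any state it is at $0$ after exactly $3n$ steps with probability at least $1/2$.

Given the state at time $k-1$, the terms $(U_i)_{i\ge k}$ are independent of the past. Doeblin's coupling and (F1) therefore give
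\[
\rho(k)\le2\cdot2^{-\lfloor(k-1)/(3n)\rfloor/2}.
\]
If $k>n^{1+\eps/4}$, then $k/n\ge k^{\eps/5}$. By (A5), $r(k)\ge k^{-\Const}$ for $k\ge t_0$. Hence, for $n$ large, $\rho(k)\le r(k)$ for these $k$ as well.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Billingsley, P. 1968. {\it Convergence of Probability Measures}. New York: Wiley.

Bradley, R.C. 1983. Asymptotic normality of some kernel-type estimators of probability density. {\it Statistics \& Probability Letters} 1(6): 295--300.

Bradley, R.C. 1987. The central limit question under $\rho$-mixing. {\it Rocky Mountain Journal of Mathematics} 17: 95--114.

Bradley, R.C. 2005. Basic properties of strong mixing conditions. A survey and some open questions. {\it Probability Surveys} 2: 107--144.

Cs\'aki, P., and J. Fischer. 1963. On the general notion of maximal correlation. {\it Magyar Tud.\ Akad.\ Mat.\ Kutat\'o Int.\ K\"ozl.} 8: 27--51.

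Davydov, Yu.A. 1973. Mixing conditions for Markov chains. {\it Theory of Probability and its Applications} 18: 312--328.

Devroye, L., M. Lerasle, G. Lugosi, and R.I. Oliveira. 2016. Sub-Gaussian mean estimators. {\it The Annals of Statistics} 44: 2695--2725.

El Machkouri, M. 2011. Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. {\it Statistical Inference for Stochastic Processes} 14: 73--84.

Fan, J., Q. Yao, and H. Tong. 1996. Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. {\it Biometrika} 83: 189--206.

Gill, R.D., and S. Johansen. 1990. A survey of product-integration with a view toward application in survival analysis. {\it The Annals of Statistics} 18: 1501--1555.

Hansen, B.E. 2008. Uniform convergence rates for kernel estimation with dependent data. {\it Econometric Theory} 24: 726--748.

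Hyndman, R.J., D.M. Bashtannyk, and G.K. Grunwald. 1996. Estimating and visualizing conditional densities. {\it Journal of Computational and Graphical Statistics} 5(4): 315--336.

Ibragimov, I.A. 1975. A note on the central limit theorem for dependent random variables. {\it Theory of Probability and its Applications} 20: 135--141.

Khas'minskii, R.Z. 1978. A lower bound on the risks of nonparametric estimates of densities in the uniform metric. {\it Theory of Probability and its Applications} 23: 794--798.

Kim, C., M. Oh, S.J. Yang, and H. Choi. 2010. A local linear estimation of conditional hazard function in censored data. {\it Journal of the Korean Statistical Society} 39(3): 347--355.

Liang, H.Y., and L. Peng. 2010. Asymptotic normality and Berry--Esseen results for conditional density estimator with censored and dependent data. {\it Journal of Multivariate Analysis} 101(5): 1043--1054.

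Lovas, A., and M. Tukora. 2026. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Matsui, M. 2026. Can we further improve the central limit theorem for stationary $\rho$-mixing sequences? arXiv:2609.04638.

Peligrad, M. 1987. On the central limit theorem for $\rho$-mixing sequences of random variables. {\it The Annals of Probability} 15: 1387--1394.

Shao, Q.M. 1995. Maximal inequalities for partial sums of $\rho$-mixing sequences. {\it The Annals of Probability} 23: 948--965.

Spierdijk, L. 2008. Nonparametric conditional hazard rate estimation: A local linear approach. {\it Computational Statistics and Data Analysis} 52: 2419--2434.

Stone, C.J. 1982. Optimal global rates of convergence for nonparametric regression. {\it The Annals of Statistics} 10: 1040--1053.

Xiong, X., and M. Ou. 2019. Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.

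\endgroup
\end{document}
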